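# $L_2$ Calibration of Imperfect Computer Models without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_2$ calibration of Tuo and Wu (2015) smooths the physical responses before fitting the computer model to them. We ask what happens if the noisy responses are interpolated instead. For uniform random designs and Matérn kernels of smoothness $\nu>1$, the answer depends on the number $d$ of control variables. For $d\ge3$ the estimator is root-$n$ consistent and asymptotically normal, and its covariance is the efficient one multiplied by a universal constant $\kappa>1$. For $d=2$ it is asymptotically normal at the rate $\sqrt{\log n/n}$. For $d=1$ and $\nu<2$ it is inconsistent and its score has a Cauchy limit. We also find the exact amount of smoothing that efficiency requires.

## 1. Introduction

A computer model of a physical system usually has parameters that must be calibrated against physical observations. Because the model rarely reproduces the system at any parameter value, Kennedy and O'Hagan (2001) added a discrepancy function to it. Tuo and Wu (2016) made the parameter identifiable by defining it as the value $\theta^*$ that minimizes the $L_2$ norm of the discrepancy. For noise-free observations they estimate $\theta^*$ by projecting a kernel interpolant onto the model. For noisy observations, Tuo and Wu (2015) set interpolation aside because it overfits, and use kernel ridge regression. Their estimator is root-$n$ consistent, and it is efficient under normal errors.

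Was it necessary to give up interpolation? Interpolants of noisy data are indeed inconsistent in fixed dimension for many Sobolev kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). However, the calibration criterion sees the fitted surface only through its integrals against the computer outputs, and errors may cancel in an integral.

We determine how far they cancel. Let $\hat\theta_n$ be the estimator based on Matérn interpolation, and let $\Sigma$ be the asymptotic covariance obtained by Tuo and Wu (2015).

| Dimension | Behavior of $\hat\theta_n$ |
|---|---|
| $d\ge3$ | $\sqrt n(\hat\theta_n-\theta^*)\to N(0,\kappa\Sigma)$, with $1<\kappa<\infty$ |
| $d=2$ | $\sqrt{n/\log n}\,(\hat\theta_n-\theta^*)\to N(0,\kappa\Sigma)$, with $0<\kappa<\infty$ |
| $d=1$, $\nu<2$ | inconsistent; the unnormalized score has a Cauchy limit |

The constant $\kappa$ depends only on $d$ and $\nu$. We also show that a smoothing parameter $\lambda_n=o(n^{-1/2})$ gives the efficient expansion if $n^{1+2\nu/d}\lambda_n\to\infty$, and that this condition is necessary for affine models.

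The closest work is that of Tuo and Zou (2024) on linear functionals of kernel ridge regression. Their result for $L_2$ inner products assumes the same lower bound on $\lambda_n$, so it anticipates our sufficiency statement but excludes interpolation. Haas et al. (2023) meet the same order of $\lambda_n$ as a threshold for consistency of the fitted surface. Our estimator is driven by Bayesian quadrature weights, which Karvonen, Kanagawa and Särkkä (2019) bound in terms of the fill distance and separation radius. Such bounds do not give a limit law. Universal variance constants are known for matching estimators (Abadie and Imbens, 2006; Chen and Han, 2024), whose weights are nonnegative and local. Ours have both signs, depend on the whole design, and have heavy tails.

Several ideas are borrowed. Controlling random designs through local hole sizes follows Krieg and Sonnleitner (2024). Localizing an equation by adding a zero-order term is a device of stochastic homogenization (Papanicolaou and Varadhan, 1981). The Poisson approximation is as in Penrose and Yukich (2003). Joshi, Vardi and Srebro (2024) show how nearby points can destabilize an interpolating learner.

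Section 2 defines the estimator and Section 3 derives its limit laws. Section 4 treats efficiency and compares the estimator with ordinary least squares. Section 5 lists what remains open.

## 2. $L_2$ Calibration by Interpolation

Let $\Omega\subset\mathbf R^d$ be convex and compact, scaled to have volume one. We observe
$$y_i^p=\zeta(x_i)+e_i,\qquad i=1,\dots,n.$$
Throughout, the $x_i$ are i.i.d. uniform on $\Omega$. The $e_i$ are i.i.d. and independent of the design, with mean zero and variance $0<\sigma^2<\infty$. The computer model $y^s(x,\theta)$ is known, and $\theta$ ranges over a compact set $\Theta\subset\mathbf R^q$. The target $\theta^*$ minimizes $\Lambda(\theta)=\|\zeta-y^s(\cdot,\theta)\|_2^2$, where $\|\cdot\|_2$ is the $L_2$ norm.

Let $\Phi$ be the Matérn kernel with fixed parameters $\nu>1$ and $\phi>0$, and put $\mu=\nu+d/2$. Its Fourier transform is proportional to $(4\nu\phi^2+|\xi|^2)^{-\mu}$. Its native space $\mathcal N$ on $\Omega$ is $H^\mu(\Omega)$, with an equivalent norm (Wendland, 2005). Let $\hat\zeta_n=\sum_i y_i^p\,l_i$ be the interpolant of least native norm, where the $l_i$ are the cardinal functions. Define
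$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\|\hat\zeta_n-y^s(\cdot,\theta)\|_2 .$$

For $g\in L_2(\Omega)$, put $Z_n(g)=\int_\Omega g(\hat\zeta_n-\zeta)$ and $w_i=w_i(g)=n\int_\Omega g\,l_i$. Then
$$\|\hat\zeta_n-y^s(\cdot,\theta)\|_2^2=\Lambda(\theta)-2Z_n(y^s(\cdot,\theta))+\text{a term free of }\theta,\tag{2.1}$$
$$Z_n(g)=\frac1n\sum_i w_ie_i+\Big\{\frac1n\sum_i w_i\zeta(x_i)-\int_\Omega g\zeta\Big\}.\tag{2.2}$$
The problem is thus to understand the weights $w_i$.

## 3. Asymptotic Results

Below, $n$ is large. The constants $C,c>0$ depend on $\Omega,\nu,\phi$ and on any subscripts. We write $(\cdot,\cdot)$ for the pairing of distributions with functions, and fix $0<\gamma<\min(1,\nu-1)$.

### 3.1. Bounds for the Weights

We magnify the region so that the design has unit intensity. Put $D=n^{1/d}\Omega$, $z_i=n^{1/d}x_i$ and $X_m=\{z_1,\dots,z_m\}$. Put $G(z)=g(n^{-1/d}z)$, extended by zero, so that $\|G\|_2^2=n\|g\|_2^2$. The native inner product on $\mathbf R^d$ becomes a multiple of $\langle u,v\rangle=(Au,v)$, where $A$ is the Fourier multiplier
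$$a(\xi)=(\epsilon^2+|\xi|^2)^\mu,\qquad \epsilon=2\sqrt\nu\,\phi\, n^{-1/d}.$$
Write $\|\cdot\|$ for its norm, and let $\|v\|_{t,r}^2=\int(r^{-2}+|\xi|^2)^t|\hat v|^2$. For $0<r\le n^{1/d}$ we have $\|v\|\le C\|v\|_{\mu,r}=Cr^{-\nu}\|v(r\,\cdot)\|_{\mu,1}$.

For a finite set $X$, let $H_X$ consist of the functions in $H^\mu(\mathbf R^d)$ that vanish on $X$. Define $u_X\in H_X$ by $\langle u_X,v\rangle=(G,v)$ for all $v\in H_X$. For $y\in X$, let $L_{y,X}$ be the function of least norm that equals 1 at $y$ and 0 on the rest of $X$. It is orthogonal to $H_X$. Put $w_{y,X}=(G,L_{y,X})$, so that $w_i=w_{z_i,X_n}$. Since $v-\sum_yv(y)L_{y,X}\in H_X$ for every $v$,
$$\sum_{y\in X}w_{y,X}\,\delta_y=G-Au_X.\tag{3.1}$$
If $X\subset X'$, then $u_{X'}$ is the projection of $u_X$ onto $H_{X'}$. In particular, for $X'=X\cup\{y\}$,
$$u_X-u_{X'}=u_X(y)L_{y,X'},\qquad w_{y,X'}=u_X(y)/s_X(y)^2,\tag{3.2}$$
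where $s_X(y)=\sup\{v(y):v\in H_X,\ \|v\|\le1\}=1/\|L_{y,X'}\|$.

Fix $\chi\in C_c^\infty(B(0,2))$ equal to 1 on $B(0,1)$. Let $\chi_{z,r}=\chi((\cdot-z)/r)$ and
$$h(z,X)=\|\chi_{z,1}u_X\|_{\mu,1}.$$
If $X\subset X'$ and $X'\setminus X\subset B(z,1)$, then $(1-\chi_{z,1})u_X\in H_{X'}$. With (3.1), this gives
$$\|u_X-u_{X'}\|\le h(z,X),\qquad \Big|\sum_{y\in X'\setminus X}w_{y,X'}f(y)\Big|\le h(z,X)\|f\|\quad(f\in H_X).\tag{3.3}$$
The second bound separates the geometry of a cluster from the rest of the design.

Next we measure holes. For $z\in D$ and $r\le n^{1/d}$, convexity shows that $B(z,r)\cap D$ contains a ball of radius $cr$. Inside that ball, place a fixed number of small balls $S_l(z,r)$, each of volume $cr^d$, around a rescaled unisolvent set for the polynomials of degree less than $\mu$. If they are small enough, then any choice of one point from each controls these polynomials on $B(z,2r)$, with a uniform constant.

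Let $\ell(z,X)$ be the least $r\in\{1,2,4,\dots\}$, $r\le n^{1/d}$, for which $X$ meets every $S_l(z,r)$. Put $\ell=\infty$ if there is none. For $m\ge n/2$,
$$P(\ell(z,X_m)=r)\le Ce^{-cr^d},\qquad P(\ell(z,X_m)=\infty)\le Ce^{-cn}.\tag{3.4}$$

Let $[v]_B$ be the Sobolev–Slobodeckij seminorm of order $\mu$ on $B$, and let $|v|_X^2=\sum_{y\in X}v(y)^2$. On a fixed ball or cube $B$, the $H^\mu(B)$ distance from $v$ to the polynomials of degree less than $\mu$ is at most $C[v]_B$ (Dupont and Scott, 1980). By scaling and Sobolev embedding, when $\ell(z,X)=r<\infty$,
$$\begin{gathered}\|\chi_{z,r}v\|_{\mu,r}\le C\big([v]_{B(z,2r)}+|v|_{X\cap B(z,r)}\big),\\ \|v\|_{C^{1,\gamma}(B(z,1))}\le C\|\chi_{z,1}v\|_{\mu,1}\le Cr^\mu\|\chi_{z,r}v\|_{\mu,r}.\end{gathered}\tag{3.5}$$
Also $\int[v]^2_{B(z,2r)}dz\le Cr^d\|v\|^2$.

We need one averaging identity. Let $\beta\in C_c^\infty$ and $\beta_z=\beta((\cdot-z)/r)$. Let $A_1,A_2$ be multipliers with symbols $a_1,a_2$, and put $T_z=A_1(\beta_zv)-\beta_zA_2v$. For a weight $k\ge0$, Plancherel's theorem in $z$ gives
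$$\iint|\hat T_z|^2k\,d\xi\,dz=r^d\iint\big|a_1(\xi+\tfrac\vartheta r)-a_2(\xi)\big|^2k(\xi+\tfrac\vartheta r)\,|\hat\beta(\vartheta)|^2|\hat v(\xi)|^2d\vartheta\,d\xi.\tag{3.6}$$
In particular, Peetre's inequality yields
$$\int\|\beta_zv\|^2_{-\mu,r'}\,dz\le C_\beta r^d\|v\|^2_{-\mu,r'}\qquad(r'\le r).\tag{3.7}$$

**Lemma 1.** *For $m\ge n/2$ and $1\le K\le n^{1/d}$,*
$$E\|u_{X_m}\|^4\le C\|G\|_2^4,\qquad E\int_Dh(z,X_m)^2\,1\{\ell(z,X_m)\ge K\}\,dz\le \frac CK\|G\|_2^2 .$$

*Proof.* Write $X=X_m$ and $u=u_X$. Put $\mathcal A(G)=\sum_rc_r\|G1\{\ell=r\}\|_2$, with $c_r=r^{\mu+d/2}$ for finite $r$ and $c_\infty=\epsilon^{-\mu}$. By (3.5), the bound $\|v\|_2\le\epsilon^{-\mu}\|v\|$ and the Schwarz inequality,
$$(G,v)\le C\mathcal A(G)(\|v\|+|v|_X)\qquad\text{for all }v.\tag{3.8}$$
Hence $\|u\|\le C\mathcal A(G)$. By (3.4) and Minkowski's inequality, $E\mathcal A(G)^4\le C\|G\|_2^4$. This proves the first claim.

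For the second, the event $\ell=1$ is covered by (3.5) and the first claim. The event $\ell=\infty$ is covered by (3.4) and $h\le C\epsilon^{-2\mu}\|G\|_2$.

Suppose $\ell(z,X)=r\ge2$, so that some $S=S_l(z,r/2)$ is empty. Form $X'$ by adding $p$ points of $S$. Put $u'=u_{X'}$, $v=u-u'$, $f=\chi_{z,r}u$ and $B=B(z,2r)$. Since $v\perp H_{X'}$ and $u-f\in H_{X'}$,
$$\|v\|^2=\langle v,f\rangle=(G-Au',f)\le T\|f\|_{\mu,r}\le CT([u']_B+\|v\|),$$
where $T=\|\chi_{z,2r}(G-Au')\|_{-\mu,r}$. Therefore $[u]_B^2\le C\mathcal E(z,X')$, with $\mathcal E=T^2+[u']_B^2$. By (3.5), $h(z,X)^2\le Cr^{2\mu}\mathcal E(z,X')$.

Now average over the added points. By exchangeability,
$$\binom{m+p}{p}n^{-p}\int_{S^p}E\big[\mathcal E(z,X\cup\{y_1,\dots,y_p\})1\{X\cap S=\emptyset\}\big]dy\le E\,\mathcal E(z,X_{m+p}).$$
It follows that $E[h^21\{\ell=r\}]\le C_pr^{2\mu-dp}E\,\mathcal E(z,X_{m+p})$. By (3.7) and the first claim, $E\int\mathcal E(z,X_{m+p})dz\le Cr^{d+2\mu}\|G\|_2^2$. Choose $p$ with $dp\ge4\mu+d+1$ and sum over dyadic $r\ge K$. ∎

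Let $k=\lceil\nu\rceil+1$. The *cluster* of $z_i$ is the list $t=(t_1,\dots,t_j)$, $0\le j\le k$, of offsets to those of its $k$ nearest neighbors that are closer than 1, ordered by length. Set $|t_l|=1$ for $l>j$. Integrals over clusters use Lebesgue measure for each $j$, with unit mass on the empty list. Define
$$M(t)=\begin{cases}\prod_{l=1}^k|t_l|^{-1},&d\ge3,\\[2pt] |t_1|^{-1}\max\{|t_2|,|\sin\angle(t_1,t_2)|\}^{-1}\prod_{l=3}^k|t_l|^{-1},&d=2,\\[2pt] |t_1|^{-1}|t_2|^{1-\nu},&d=1,\ \nu<2,\end{cases}$$
where the maximum is 1 if $j<2$.

**Lemma 2.** *Let $\mathcal S$ be a set of clusters, and let $I$ be the set of indices whose cluster lies in $\mathcal S$. Then*
$$E|I|\le n\int_{\mathcal S}dt,\qquad E\sum_{i\in I}w_i^2\le Cn\|g\|_2^2\int_{\mathcal S}M^2dt.$$

*Proof.* Translate $z_i$ to 0. Let $r$ be the smaller of 1 and the distance to the $(k+1)$th neighbor. The function
$$f(x)=\chi(2x/r)\prod_{l\le j}\big(1-x\cdot t_l/|t_l|^2\big)$$
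equals 1 at 0 and vanishes at the other design points. Its norm is at most $Cr^{-\nu}\prod_{l\le j}(r/|t_l|)$. If $r<1$, then $j=k\ge\nu+1$. So in all cases $\|f\|\le C\prod_l|t_l|^{-1}$.

For $d=2$ and $j\ge2$, we may instead replace the first two factors by the affine function that equals 1 at 0 and vanishes at $t_1,t_2$. Its gradient has length at most $2/(|t_1||\sin\angle(t_1,t_2)|)$, and there remain $k-1\ge\nu$ factors when $r<1$. For $d=1$, take $r=|t_2|$ and keep only the first factor. In each case we obtain a function with $\|f\|\le CM(t)$.

By (3.3), $|w_i|\le CM(t)h(z_i,X)$, where $X$ is the design without $z_i$ and its cluster. Sum over all ordered choices of $j+1$ indices. The remaining $n-j-1$ points are independent of the chosen ones, so Lemma 1 with $K=1$ gives the second bound. The same count gives the first. ∎

For $0<r,\rho\le1$ and $T\ge1$, integration gives
$$\begin{aligned}
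d\ge3:&\quad \int M^2\le C,\qquad\int_{|t_1|<\rho}M^2\le C\rho^{d-2};\\
d=2:&\quad \int_{|t_1|\ge r}M^2\le C\log\frac er,\qquad \int_{|t_1|\ge r,\,|t_2|<\rho}M^2\le C\rho^{1/2}\log\frac er;\\
d=1:&\quad \int\min(1,M^2/T^2)\le \frac CT,\qquad \int_{|t_2|<\rho}\min(1,M^2/T^2)\le \frac{C\rho^{2-\nu}}T.
\end{aligned}\tag{3.9}$$
For $d=2$, the angular integral of the squared middle factor is $O(1/|t_2|)$, and each later offset contributes $O(\log(e/|t_2|))$.

Set $b_n=1,\ \log n,\ n$ for $d\ge3$, $d=2$, $d=1$ respectively, and let $r_n=n^{-1/2}(\log n)^{-1/4}$. For $d=2$, discard the event that some $|t_1|<r_n$. For $d=1$, discard the event that some $M$ exceeds a large multiple of $n$. Lemma 2 then provides, for each $\eta>0$, events $\mathcal G_n$ that depend only on the design and satisfy
$$\liminf_n P(\mathcal G_n)\ge1-\eta,\qquad E\Big[1_{\mathcal G_n}\sum_iw_i(g)^2\Big]\le C_\eta nb_n\|g\|_2^2\quad\text{for all }g.\tag{3.10}$$

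### 3.2. Locality of the Weights

In this subsection $g\in C_c^\infty(\operatorname{int}\Omega)$. Choose $\psi\in C_c^\infty(\operatorname{int}\Omega)$ with $0\le\psi\le1$ and $\psi=1$ on the support of $g$. Put $\Psi=\psi(n^{-1/d}\cdot)$. Let $D'$ be the set of points of $D$ within distance 1 of its boundary.

**Lemma 3.** *For $m\ge n/2$, we have $E\|(1-\Psi)u_{X_m}\|^2=o(n)$ and $E\int_{D'}h(z,X_m)^2dz=o(n)$.*

*Proof.* Put $u=u_{X_m}$ and $v=(1-\Psi)u$. Both $v$ and $\Psi v$ lie in $H_{X_m}$ and vanish on the support of $G$. So both are orthogonal to $u$, and
$$\|v\|^2=((\Psi A-A\Psi)u,v).$$

In the original coordinates, the commutator is a multiple of $[A_0,\psi]$, where $A_0=(4\nu\phi^2-\Delta)^\mu$. It has order $2\mu-1$. Take $\psi_1\in C_c^\infty$ equal to 1 on the support of $\psi$. Then $[A_0,\psi]=[A_0,\psi]\psi_1+\psi[A_0,\psi_1]$, so by Rellich's theorem the commutator is compact from $H^\mu$ to $H^{-\mu}$.

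In these coordinates, $u$ vanishes at $x_1,\dots,x_m$ and is orthogonal to every function that vanishes on $\Omega$. The subspaces defined by these two conditions decrease to $\{0\}$ almost surely, because the $x_i$ are dense. The norm of a compact operator restricted to them therefore tends to zero. Thus $\|v\|\le\eta_m\|u\|$, with $\eta_m$ bounded and tending to zero almost surely. The fourth moment bound of Lemma 1 gives the first claim.

If $z\in D'$ and $\ell\le K$, then $h\le C_K[u]_{B(z,2K)}=C_K[v]_{B(z,2K)}$ for large $n$. Lemma 1 controls the event $\ell>K$. Letting $K\to\infty$ gives the second claim. ∎

Call a function of a point configuration *local* if it is bounded and depends only on the points in a fixed ball. Let $\mathcal P$ be a unit Poisson process. We use the usual Poisson approximation: for $m=n+O(1)$, the restrictions of $X_m$ to finitely many disjoint balls of fixed radius inside $D$ approach independent Poisson samples in total variation, uniformly in the centers.

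**Lemma 4.** *For $0<\rho<1\le R$, there is a reflection invariant local function $F_{\rho,R}$, determined by $d,\nu,\rho,R$, with the following property. Let $X^{(i)}=\{z_j-z_i:j\ne i\}$, and let $\sum'$ run over the points whose nearest neighbor is at distance at least $\rho$. Then*
$$\limsup_n\frac1nE{\sum_i}'\big(w_i-g(x_i)F_{\rho,R}(X^{(i)})\big)^2\le\frac{C_\rho}R\|g\|_2^2 .$$

*Proof.* Fix a radial $\beta\in C_c^\infty(B(0,1))$ with $\int\beta^2=1$, and put $\beta_z=\beta((\cdot-z)/R)$. Let $A_R$ have symbol $a_R=|\xi|^{2\mu}+1/R$, and let $|T|_R^2=\int|\hat T|^2/a_R$. Let $\Pi_z$ be the orthogonal projection, for this norm, onto the span of the $\delta_{z_i}$ with $z_i\in B(z,R)$. Write $\Pi_z\beta_z=\sum_ic_i^z\delta_{z_i}$.

Testing against a sum of disjoint bumps of radius $\rho/2$ shows that
$${\sum_i}'c_i^2\le C_\rho\Big|\sum_ic_i\delta_{z_i}\Big|_R^2\qquad\text{for all }(c_i).\tag{3.11}$$

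Put $u=u_{X_n}$ and $\tilde u=\Psi u$. Since $\tilde u$ vanishes on the design, $\Pi_zA_R(\beta_z\tilde u)=0$. By (3.1),
$$\sum_i\big(\beta_z(z_i)w_i-G(z)c_i^z\big)\delta_{z_i}=\Pi_zT_z,$$
where
$$T_z=\beta_z(G-G(z))-\beta_zA(u-\tilde u)+\{A_R(\beta_z\tilde u)-\beta_zA\tilde u\}.$$

We bound $R^{-d}E\int|\cdot|_R^2\,dz$ for the three terms. The first gives at most $C_R\|\nabla G\|_2^2=o(n)$. The second gives $o(n)$, by (3.7) and Lemma 3. For the third, if $\epsilon\le1/R$, then
$$|a_R(\xi+\vartheta/R)-a(\xi)|\le CR^{-1}(1+|\vartheta|)^{2\mu}(1+|\xi|)^{2\mu},$$
$$a_R(\xi+\vartheta/R)\ge cR^{-1}(1+|\vartheta|)^{-2\mu}(1+|\xi|)^{2\mu}.$$
So (3.6) bounds its contribution by $CR^{-1}E\|\tilde u\|_{\mu,1}^2$. Moreover,
$$\|\tilde u\|_{\mu,1}^2\le C\|\tilde u\|^2+C\int_Dh(z,X_n)^2dz,$$
and the right side has mean at most $Cn\|g\|_2^2+o(n)$, by Lemmas 1 and 3.

Since $R^{-d}\int\beta_z(z_i)^2dz=1$, the Schwarz inequality and (3.11) give
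$$E{\sum_i}'\Big(w_i-R^{-d}\int G(z)\beta_z(z_i)c_i^z\,dz\Big)^2\le C_\rho R^{-1}n\|g\|_2^2+o(n).$$
Define $F_{\rho,R}(X^{(i)})=R^{-d}\int\beta_z(z_i)c_i^zdz$ for the points in $\sum'$, and let it be zero otherwise. It depends only on the offsets shorter than $2R$, and it is bounded by (3.11). Replacing $G(z)$ by $G(z_i)$ changes each term by $O(n^{-1/d})$. ∎

### 3.3. Close Pairs

For $d\le2$ the noise is carried by pairs of nearly coincident points. For a unit vector $\omega$ and $0<r<1$, define
$$Y(z,r\omega,X)=r\,w_{z+r\omega,\;X\cup\{z,z+r\omega\}}=\frac{u_{X\cup\{z\}}(z+r\omega)/r}{\big(s_{X\cup\{z\}}(z+r\omega)/r\big)^2},\tag{3.12}$$
where the equality is (3.2).

Suppose $\operatorname{dist}(z,X)\ge\rho$ and $r\le\rho/2$. Use a bump of radius $\rho$, and the same bump times a linear function, as test functions in (3.3) and in the definition of $s$. For the design $X\cup\{z,z+r\omega\}$ this gives
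$$|Y|\le C_\rho h(z,X),\qquad|w_z+w_{z+r\omega}|\le C_\rho h(z,X),\qquad s_{X\cup\{z\}}(z+r\omega)\ge c_\rho r.\tag{3.13}$$
If $\ell(z,X)\le K$, then (3.3), (3.5) and Taylor's formula give
$$\begin{aligned}u_{X\cup\{z\}}(z+r\omega)/r&=\omega\cdot\nabla u_{X\cup\{z\}}(z)+O_K(r^\gamma h(z,X)),\\ s_{X\cup\{z\}}(z+r\omega)/r&=\sup\{\omega\cdot\nabla v(z):v\in H_{X\cup\{z\}},\ \|v\|\le1\}+O_K(r^\gamma).\end{aligned}\tag{3.14}$$
The two leading terms are $O_K(h(z,X))$ and $O_K(1)$.

In the next two lemmas, $z$ is uniform on $D$, $\omega$ is uniform on the unit sphere, and $X=X_{n-2}$. The three are independent.

**Lemma 5.** *Let $g\in C_c^\infty(\operatorname{int}\Omega)$, $0<\rho<1/2$ and $\eta>0$. For every small enough $r_0\le\rho/2$, and then every large enough $R$, there is a local function $\bar F(\omega,\cdot)$ such that, for large $n$ and all $0<r\le r_0$,*
$$E\Big[1\{\operatorname{dist}(z,X)\ge\rho\}\big(Y(z,r\omega,X)-G(z)\bar F(\omega,X-z)\big)^2\Big]\le\eta .$$
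*The function $\bar F$ is determined by $d,\nu,\rho,r_0,R$. It is reflection invariant, and it vanishes on configurations that meet $B(0,\rho)$.*

*Proof.* Work on the event $\operatorname{dist}(z,X)\ge\rho$, and let $r,r'\le r_0$. By (3.12)–(3.14), the values of $Y$ at $r\omega$ and $r'\omega$ differ by at most $C_{\rho,K}r_0^\gamma h$ if $\ell\le K$, and by at most $C_\rho h$ always. By Lemma 1, their mean square difference is at most
$$(C_{\rho,K}r_0^{2\gamma}+C_\rho/K)\|g\|_2^2 .$$
Choose $K$ and then $r_0$ to make this small. It now suffices to approximate the average of $Y(z,r'\omega,X)$ over $r'\in[r_0/2,r_0]$.

Apply Lemma 4 with $r_0/2$ in place of $\rho$. Keep only those $i$ that have a neighbor $z_j$ at a distance in $[r_0/2,r_0]$, with no third point within $\rho$ of $z_j$. Each $i$ has at most one such $j$. By exchangeability, on $\{z\notin D'\}$ the mean square of
$$Y(z,r'\omega,X)-r'G(z)F_{r_0/2,R}\big((X\cup\{z\})-z-r'\omega\big),$$
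averaged over $r'$, is at most $C_{r_0}\|g\|_2^2/R+o(1)$. On $D'$ we have $G=0$, and (3.13) and Lemma 3 give a contribution $o(1)$. Let $\bar F$ be the average of $r'F_{r_0/2,R}$ over $r'$, multiplied by the indicator that $B(0,\rho)$ is empty. ∎

We must also show that close pairs really do receive large weights.

**Lemma 6.** *For each nonzero $g\in L_2(\Omega)$ there is $c_g>0$ such that $P(|Y(z,r\omega,X)|\ge c_g)\ge c_g$ for all large $n$ and all $0<r\le c_g$.*

*Proof.* Put $\Gamma_m=|\nabla u_{X_m}(z_1)|$. Both $\ell(z,X)$ and $h(z,X)$ are $O_p(1)$. By (3.12) and (3.14), it suffices to show that $\Gamma_{n-1}$ does not tend to zero in probability along any subsequence. Suppose it does, and work along that subsequence.

*Step 1: $\Gamma_n\to0$ as well.* The function $v=u_{X_{n-1}}-u_{X_n}$ has $E\|v\|^2=O(1)$, by (3.3) and Lemma 1. Consider the points $z_i\in X_{n-1}$ that have $\ell(z_i,X_{n-1})\le K$ and no neighbor within $1/K$. By (3.5), the sum of $|\nabla v(z_i)|^2$ over these points is at most $C_K\|v\|^2$. Exchangeability, followed by $K\to\infty$, gives $\nabla v(z_1)\to0$ in probability.

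*Step 2: $u_X(z)\to0$ in probability.* Work on the event
$$\mathcal B_K=\{\ell(z,X)\le K,\ \operatorname{dist}(z,X)\ge1/K,\ z\notin D'\}.$$
Fix a small $r<1/(2K)$. Let $z'-z$ be uniform on $\{r/2\le|t|\le r\}$, and put $X'=X\cup\{z,z'\}$. By (3.13), $L=L_{z',X'}$ has norm at most $C_K/r$. Hence (3.5) gives
$$1=L(z')-L(z)\le r|\nabla L(z)|+C_Kr^\gamma .$$
For small $r$ this implies $\|L\|\le C_K|\nabla L(z)|$. By (3.2), $u_{X\cup\{z\}}-u_{X'}$ is a multiple of $L$, so
$$\|u_{X\cup\{z\}}-u_{X'}\|\le C_K\big(|\nabla u_{X\cup\{z\}}(z)|+|\nabla u_{X'}(z)|\big).$$
The same bound holds with $z$ and $z'$ interchanged.

On $\mathcal B_K$, the laws of these four gradient lengths are dominated by $C_r$ times the law of $\Gamma_{n-1}$ or of $\Gamma_n$. For the design $X'$, this follows by summing over which index is the nearest neighbor of $z_1$. Thus $\|u_{X\cup\{z\}}-u_{X\cup\{z'\}}\|\to0$ in probability on $\mathcal B_K$.

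Testing (3.1) for these two designs against $L_{z,X'}$, and using (3.2), gives
$$u_X(z)=s_X(z)^2\,\langle u_{X\cup\{z'\}}-u_{X\cup\{z\}},L_{z,X'}\rangle .$$
Here $s_X(z)\le C_K$ and $\|L_{z,X'}\|\le C_K/r$. Since $\liminf_nP(\mathcal B_K)\to1$ as $K\to\infty$, Step 2 follows.

*Step 3: a contradiction.* By Lemma 1, $Eu_X(z)^2=O(1)$. Together with Step 2, this gives
$$n^{-1}E\|u_X\|^2=E[G(z)u_X(z)]\to0.$$
On the other hand, let $\varphi_Q$ be the translates of a nonnegative bump to the unit lattice cubes $Q$. Testing against the sum of $(G,\varphi_Q)\varphi_Q$ over the empty cubes gives
$$\|u_X\|^2\ge c\sum_{Q\text{ empty}}(G,\varphi_Q)^2 .$$
Each cube is empty with probability at least $c$, and $n^{-1}\sum_Q(G,\varphi_Q)^2$ tends to a positive multiple of $\|g\|_2^2$. This is a contradiction. ∎

### 3.4. Asymptotic Results for $\hat\zeta_n$

**Proposition 1.** *Let $\zeta\in\mathcal N$ and $g\in L_2(\Omega)$. There is a constant $\kappa\in(0,\infty)$, depending only on $d$ and $\nu$, for which the following hold.*

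*(i) If $d\ge2$, then*
$$\frac1{nb_n}\sum_iw_i^2\xrightarrow{p}\kappa\|g\|_2^2,\qquad \sqrt{n/b_n}\,Z_n(g)\xrightarrow{d}N(0,\kappa\sigma^2\|g\|_2^2).$$
*If $d\ge3$, then $\kappa>1$.*

*(ii) If $d=1$ and $\nu<2$, then $Z_n(g)$ converges in law to the centered Cauchy distribution with scale $\kappa\,E|e_1-e_2|\int_\Omega|g|$.*

*Proof.* Extend $\zeta$ to $\mathbf R^d$ with least norm, and put $\zeta_n=\zeta(n^{-1/d}\cdot)$. By (3.1), the term in braces in (2.2) equals $-n^{-1}\langle u_{X_n},\zeta_n\rangle$. Since $\|\zeta_n\|=Cn^{-\nu/d}\|\zeta\|_{\mathcal N}$, Lemma 1 gives
$$E\Big\{\frac1n\sum_i w_i\zeta(x_i)-\int g\zeta\Big\}^2\le Cn^{-1-2\nu/d}\|\zeta\|_{\mathcal N}^2\|g\|_2^2.\tag{3.15}$$
It remains to study $(nb_n)^{-1/2}\sum_iw_ie_i$. By (3.10) and density, we may take $0\ne g\in C_c^\infty(\operatorname{int}\Omega)$.

For each $\eta>0$ we construct weights $w_i'$ such that
$$\limsup_nP\Big(\sum_i(w_i-w_i')^2>\eta nb_n\Big)\le\eta\tag{3.16}$$
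and $(nb_n)^{-1/2}\sum_iw_i'e_i$ converges in law. By Chebyshev's inequality given the design, and completeness of the Prokhorov metric, these limit laws converge as $\eta\to0$, and their limit is that of $(nb_n)^{-1/2}\sum_iw_ie_i$. The same parameters $\rho,r_0,R$ can be used for any two choices of $(g,\Omega,\phi)$. So the constant $\kappa$ obtained below does not depend on that choice.

*The case $d\ge3$.* Take $w_i'=g(x_i)F_{\rho,R}(X^{(i)})$. By Lemmas 2 and 4 and (3.9), the bound (3.16) holds if $\rho$ is small and then $R$ is large. The Poisson approximation, applied to the first two moments, gives
$$n^{-1}\sum_iw_i'^2\xrightarrow{p}\|g\|_2^2\,EF_{\rho,R}(\mathcal P)^2 .$$
The $w_i'$ are bounded, so Lindeberg's theorem applies given the design. Both limits in (i) follow, with $\kappa$ the limit of $EF_{\rho,R}(\mathcal P)^2$.

By (3.15) with $g$ in place of $\zeta$, we have $n^{-1}\sum_iw_ig(x_i)\to\|g\|_2^2$. Hence
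$$n^{-1}\sum_i(w_i-g(x_i))^2\xrightarrow{p}(\kappa-1)\|g\|_2^2 .$$
If $\kappa=1$, exchangeability gives $w_1-g(x_1)\to0$ in probability. But Lemma 6, summed over which index is the nearest neighbor of $z_1$, gives $\liminf_n P(|w_1|\ge c_g/r)>0$ for every small $r$. Since $g$ is bounded, $\kappa>1$.

*The case $d=2$.* Write $z_i-z_j=r_{ij}\omega_{ij}$, and let $X^{ij}$ be the design without these two points. Let $I$ consist of the ordered pairs with $r_n\le r_{ij}\le r_0$ and $\operatorname{dist}(z_j,X^{ij})\ge\rho$. Each $i$ is the first member of at most one pair. Put
$$w_i'=g(x_j)\,\bar F(\omega_{ij},X^{ij}-z_j)/r_{ij}\qquad\text{for }(i,j)\in I,$$
and $w_i'=0$ for all other $i$.

With probability tending to one, no distance is below $r_n$. An index that is not a first member then has $|t_1|>r_0$ or $|t_2|<2\rho$. By Lemma 2 and (3.9), these indices contribute at most $(C_{r_0}+C\rho^{1/2}\log n)n\|g\|_2^2$ to the mean of the sum in (3.16). By Lemma 5, with error $\eta'$, the pairs in $I$ contribute at most
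$$C\eta' n\int_{r_n}^{r_0}\frac{dr}r\le C\eta'n\log n.$$
So (3.16) can be met.

Since $\log(r_0/r_n)\sim\frac12\log n$, the Poisson approximation gives
$$E\sum_iw_i'^2=(1+o(1))\,n\log n\;\|g\|_2^2\;\pi E\bar F(\omega,\mathcal P)^2 .$$
In the second moment of this sum, two pairs that share an index or lie within a fixed distance of each other contribute $O(n\log^2n+nr_n^{-2})=o(n^2\log^2n)$. The other terms factorize asymptotically. Hence the sum, divided by $n\log n$, converges in probability. Also $\max_iw_i'^2=O(r_n^{-2})=o(n\log n)$, so Lindeberg's theorem applies.

Finally, Lemmas 5 and 6 show that $P(|\bar F(\omega,\mathcal P)|\ge c')\ge c'$ for a fixed $c'>0$, once $\rho$ and $\eta'$ are small. Thus $\kappa>0$.

*The case $d=1$.* Let $I$ consist of the pairs with $0<z_i-z_j\le K/n$ and $\operatorname{dist}(z_j,X^{ij})\ge\rho$. These pairs are disjoint for large $n$. Put
$$w_i'=-w_j'=g(x_j)\,\bar F(1,X^{ij}-z_j)/r_{ij}\qquad\text{for }(i,j)\in I,$$
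and $w'=0$ elsewhere.

An unpaired index has either $|t_2|<2\rho$, or $|t_2|\ge2\rho$ and $|t_1|>K/n$. By Lemma 2 and (3.9) with $T=n$, outside an event of probability $C\rho^{2-\nu}$, the mean of $n^{-2}\sum w_i^2$ over unpaired indices is at most $(C\rho^{2-\nu}+C_\rho/K)\|g\|_2^2$.

For the paired indices, (3.13) and Lemma 1 give $E\sum_I(w_i+w_j)^2=O(1)$. All gaps exceed $1/(Kn)$ with probability at least $1-C/K$. On that event, Lemma 5 with error $K^{-4}$ bounds the mean of $n^{-2}\sum_I(w_i-w_i')^2$ by $C/K$. So (3.16) holds if $\rho$ is small and then $K$ is large.

Now consider the points $(x_j,\,nr_{ij},\,\bar F,\,e_i-e_j)$, taken over all pairs with $0<z_i-z_j\le K/n$. They converge to a Poisson process with intensity $dx\,dr$ on $\Omega\times(0,K]$ and independent marks distributed as $\bar F(1,\mathcal P)$ and $e_1-e_2$. Indeed, in each factorial moment the pairs that share an index or lie within a fixed distance contribute $o(1)$, and the Poisson approximation handles the rest.

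Therefore $n^{-1}\sum_iw_i'e_i$ converges in law. Since $e_1-e_2$ is symmetric, the logarithm of the limiting characteristic function at $t$ is
$$-\int_\Omega\int_0^KE\Big[1-\cos\frac{t\,g(x)\bar F\,(e_1-e_2)}r\Big]dr\,dx=-\frac\pi2|t|\,E|\bar F|\,E|e_1-e_2|\int_\Omega|g|+O\Big(\frac{t^2E\bar F^2}K\Big).$$
By Lemma 5, (3.13) and Lemma 1, $E\bar F^2$ is bounded for fixed $\rho$. So the last term can be made negligible. This proves (ii), with $\kappa$ the limit of $\frac\pi2E|\bar F(1,\mathcal P)|$. Positivity follows as for $d=2$, using reflection invariance. ∎

### 3.5. Limit Laws for the Calibration Parameter

Write $\dot y_\theta=\partial y^s(\cdot,\theta)/\partial\theta$ and $\dot y=\dot y_{\theta^*}$. We use the following conditions.

- **A1:** $\theta^*$ is the unique minimizer of $\Lambda$ and is interior to $\Theta$.
- **A2:** $y^s$ is continuous, and $\sup_{\theta\in\Theta}\|y^s(\cdot,\theta)\|_{\mathcal N}<\infty$.
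- **A3:** On a neighborhood $U$ of $\theta^*$, the first two $\theta$-derivatives of $y^s$ are continuous on $\Omega\times U$, and the components of $\dot y_\theta$ are bounded in $\mathcal N$.
- **A4:** The matrices $V=\nabla^2\Lambda(\theta^*)$ and $W=\int_\Omega\dot y\dot y^{\mathrm T}$ are invertible.
- **B1:** $\zeta\in\mathcal N$.

These are essentially the model conditions of Tuo and Wu (2015), except that A2 uses the native norm where they use the $L_2$ norm. We do not use their conditions that $\hat\zeta_n$ be consistent and bounded in $\mathcal N$. Their asymptotic covariance is $\Sigma=4\sigma^2V^{-1}WV^{-1}$.

**Lemma 7.** *Let $T_n$ be random continuous linear functionals on $\mathcal N$. Suppose that for each $\eta>0$ there are events $\mathcal G_n$ with $\liminf P(\mathcal G_n)\ge1-\eta$ and $E[1_{\mathcal G_n}T_n(f)^2]\le C_\eta\|f\|_2^2$ for all $f$. Then the supremum of $|T_n|$ over the unit ball of $\mathcal N$ is $O_p(1)$. Its supremum over the part of that ball where $\|f\|_2\le\eta_n$ is $o_p(1)$ whenever $\eta_n\to0$.*

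*Proof.* Let $\{f_k\}$ be the Mercer basis, which is orthonormal in $\mathcal N$ and orthogonal in $L_2$. It satisfies $\sum_k\|f_k\|_2^2=\int_\Omega\Phi(x,x)dx<\infty$. For $\|f\|_{\mathcal N}\le1$ and any $K\ge0$,
$$|T_n(f)|\le\|f\|_2\sum_{k\le K}\frac{|T_n(f_k)|}{\|f_k\|_2}+\Big(\sum_{k>K}T_n(f_k)^2\Big)^{1/2}.$$
On $\mathcal G_n$, the last sum has mean at most $C_\eta\sum_{k>K}\|f_k\|_2^2$. Take $K=0$ for the first claim and $K$ large for the second. ∎

**Theorem 1.** *Assume A1–A4 and B1, and let $\kappa$ be the constant of Proposition 1.*

*(i) If $d\ge3$, then $\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}N(0,\kappa\Sigma)$, with $\kappa>1$.*

*(ii) If $d=2$, then $\sqrt{n/\log n}\,(\hat\theta_n-\theta^*)\xrightarrow{d}N(0,\kappa\Sigma)$.*

*(iii) If $d=1$ and $\nu<2$, then $P(|\hat\theta_n-\theta^*|\le\eta_n)\to0$ for every sequence $\eta_n\to0$. For each $a\in\mathbf R^q$, the score $a^{\mathrm T}Z_n(\dot y)$ has a Cauchy limit with scale $\kappa E|e_1-e_2|\int|a^{\mathrm T}\dot y|$.*

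*Proof.* Put $\alpha_n=\sqrt{b_n/n}$. By (2.2), (3.10) and (3.15), Lemma 7 applies to $Z_n/\alpha_n$. By (2.1), whenever $\hat\theta_n$ is close to $\theta^*$,
$$\nabla\Lambda(\hat\theta_n)=2Z_n(\dot y_{\hat\theta_n}).\tag{3.17}$$

Let $d\ge2$. By A2 and Lemma 7, $\sup_\theta|Z_n(y^s(\cdot,\theta))|=O_p(\alpha_n)=o_p(1)$. So (2.1) and A1 give consistency. By A3 and Lemma 7, the right side of (3.17) is $2Z_n(\dot y)+o_p(\alpha_n)$. The left side is $(V+o_p(1))(\hat\theta_n-\theta^*)$. Hence
$$\hat\theta_n-\theta^*=2V^{-1}Z_n(\dot y)+o_p(\alpha_n).$$
Proposition 1 and the Cramér–Wold device give (i) and (ii).

Let $d=1$. On the event $|\hat\theta_n-\theta^*|\le\eta_n$, (3.17) and Lemma 7 give $Z_n(\dot y)=o_p(1)$. By Proposition 1, each component of $Z_n(\dot y)$ has a nondegenerate Cauchy limit, which has no atom. So the probability of this event tends to zero. ∎

For affine models, the failure in one dimension persists at every smoothness. We use the following bound, valid for all real $c_i$ and $b$, with $c_0>0$ depending only on the error law:
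$$P\Big(\Big|b+\sum_ic_ie_i\Big|\ge c_0\Big(\sum_ic_i^2\Big)^{1/2}\Big)\ge c_0.\tag{3.18}$$
It follows by symmetrizing and applying the Khinchin and Paley–Zygmund inequalities.

**Theorem 2.** *Let $d=1$ and $\nu>1$. If $y^s$ is affine in $\theta$ and A1 and A4 hold, then $\hat\theta_n$ is inconsistent.*

*Proof.* Let $g$ be a component of $\dot y$. Let $N$ count the ordered pairs with $|z_i-z_j|\le1/n$, and let $N'$ count those that also have $|w_i|\ge c_gn$. Lemma 6 gives $EN'\ge2c_g-o(1)$, while $EN'^2\le EN^2\le C$. So $P(N'>0)$ is bounded away from zero. By (2.2) and (3.18), $Z_n(g)$ does not tend to zero in probability. But (3.17) reads $W(\hat\theta_n-\theta^*)=Z_n(\dot y)$, so consistency is impossible. ∎

## 4. Efficiency and Ordinary Least Squares

### 4.1. The Smoothing Needed for Efficiency

Let $\hat\theta_n^\lambda$ be the estimator of Tuo and Wu (2015), in which $\hat\zeta_n$ minimizes
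$$\frac1n\sum_i(y_i^p-f(x_i))^2+\lambda_n\|f\|_{\mathcal N}^2 .$$
The value $\lambda_n=0$ means interpolation. Under normal errors, efficiency corresponds to the expansion
$$\hat\theta_n^\lambda-\theta^*=2V^{-1}\frac1n\sum_ie_i\dot y(x_i)+o_p(n^{-1/2}).\tag{4.1}$$
They verify their conditions for $\lambda_n$ of order at least $n^{-2\mu/(2\mu+d)}$. Much less smoothing suffices.

**Theorem 3.** *Assume A1–A4 and B1. Let $d\ge1$, and let $\lambda_n=o(n^{-1/2})$ be deterministic. If $n^{2\mu/d}\lambda_n\to\infty$, then (4.1) holds. If $y^s$ is affine in $\theta$, this condition is also necessary.*

*Proof.* Define $Z_n$ and $w_i$ from the ridge fit, so that (2.1) and (2.2) still hold. The weights now minimize
$$\Big\|G-\sum_iw_i\delta_{z_i}\Big\|_*^2+\tau\sum_iw_i^2,\qquad\tau=c_\Phi n^{2\mu/d}\lambda_n,$$
where $\|\cdot\|_*$ is dual to $\|\cdot\|$ and $c_\Phi>0$ is a constant. Call the minimum $J$. By the Hahn–Banach theorem, an inequality $(G,v)\le a_1|v|_{X_n}+a_2\|v\|$, valid for all $v$, implies $J\le\tau a_1^2+a_2^2$. Thus (3.8) gives
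$$EJ\le C(1+\tau)n\|g\|_2^2.\tag{4.2}$$

*Sufficiency.* Let $\tau\to\infty$ and $g\in\mathcal N$. Fix $\eta>0$ and partition $\mathbf R^d$ into cubes of side $R$. Call a cube $Q\subset D$ good if it contains at most $2R^d$ design points and
$$\|p\|_{L_2(Q)}\le(1+\eta)|p|_{X_n\cap Q}$$
for all polynomials $p$ of degree less than $\mu$. On a good cube, polynomial approximation gives
$$\|v\|_{L_2(Q)}\le(1+\eta)|v|_{X_n\cap Q}+C_R[v]_Q .$$

Let $G'$ be the restriction of $G$ to the other cubes. By the law of large numbers, $\limsup_nE\|G'\|_2^2/n\to0$ as $R\to\infty$. By (3.4) and dominated convergence in the sum defining $\mathcal A$, the same holds for $E\mathcal A(G')^2/n$. Applying (3.8) to $G'$, we may take
$$a_1=(1+\eta)\|G\|_2+C\mathcal A(G'),\qquad a_2=O_p(\sqrt n).$$
Since $\tau\to\infty$ and $\eta$ is arbitrary, $n^{-1}\sum_iw_i^2\le\|g\|_2^2+o_p(1)$. Moreover, by (4.2),
$$\Big|\frac1n\sum_iw_ig(x_i)-\|g\|_2^2\Big|\le Cn^{-1-\nu/d}J^{1/2}\|g\|_{\mathcal N}=O_p(\lambda_n^{1/2}).$$
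These two facts give
$$n^{-1}\sum_i(w_i-g(x_i))^2\xrightarrow{p}0.\tag{4.3}$$
So the noise term in (2.2) is $n^{-1}\sum_ig(x_i)e_i+o_p(n^{-1/2})$. By (4.2), Lemma 7 applies to $\sqrt n$ times this noise term.

For the bias, let $\zeta_\lambda$ be the ridge fit to noise-free data, and put $\Delta=\zeta-\zeta_\lambda$. Let $P_n$ denote the empirical mean over the design. Then
$$\|\zeta_\lambda\|_{\mathcal N}\le\|\zeta\|_{\mathcal N},\qquad P_n\Delta^2\le\lambda_n\|\zeta\|_{\mathcal N}^2,\qquad P_n(f\Delta)=\lambda_n\langle\zeta_\lambda,f\rangle_{\mathcal N}.$$
The space $\mathcal N$ is an algebra, and Lemma 7 applies to $f\mapsto\sqrt n(P_nf-\int f)$. It gives first $\|\Delta\|_2=o_p(1)$. It then gives $\int f\Delta=O(\lambda_n)+o_p(n^{-1/2})$, uniformly over the unit ball of $\mathcal N$. The proof of Theorem 1(i) now yields (4.1).

*Necessity.* Suppose (4.1) holds and $\tau$ is bounded along a subsequence. Let $g$ be a component of $\dot y$. Since $V=2W$ and $W(\hat\theta_n^\lambda-\theta^*)=Z_n(\dot y)$ with probability tending to one, (3.18) forces (4.3).

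Let $\varphi_Q$ be the copies of a fixed bump $\varphi$ in the cubes $Q\subset D$ of side $R$. Put
$$D_Q=(G,\varphi_Q)-\sum_iG(z_i)\varphi_Q(z_i),\qquad f=cR^{2\nu}\sum_QD_Q\varphi_Q .$$
For a small $c$ independent of $R$, scaling gives $\|f\|^2\le cR^{2\nu}\sum_QD_Q^2$. Also $|f|^2_{X_n}=O_p(n)$. By (4.3),
$$J\ge2\Big(G-\sum_iw_i\delta_{z_i},f\Big)-\|f\|^2\ge cR^{2\nu}\sum_QD_Q^2-o_p(n).$$
The variables $n^{-1}\sum_QD_Q^2$ are bounded in mean square, and their means tend to $\|g\|_2^2\int\varphi^2$. Hence $\liminf EJ/n\ge c'R^{2\nu}\|g\|_2^2$ for every $R$. This contradicts (4.2). ∎

### 4.2. Comparison with Ordinary Least Squares

Ordinary least squares also needs no smoothing parameter. Under the conditions of Theorem 3 of Tuo and Wu (2015), its asymptotic covariance is
$$\Sigma+4V^{-1}HV^{-1},\qquad H=\int_\Omega\big(\zeta-y^s(\cdot,\theta^*)\big)^2\dot y\dot y^{\mathrm T}.$$
For $d\ge3$, Theorem 1 shows that interpolation is asymptotically at least as precise exactly when $H-(\kappa-1)\sigma^2W$ is positive semidefinite. Interpolation therefore loses for a perfect computer model. It wins whenever $H$ is positive definite and the noise is small enough.

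## 5. Concluding Remarks and Further Discussions

Interpolating noisy responses costs a constant factor in variance with three or more control variables, a logarithmic factor with two, and consistency with one. The dimension enters through close pairs. A pair at scaled distance $r$ receives opposite weights of order $1/r$, and $\int_0^1r^{-2}r^{d-1}dr$ is finite exactly when $d\ge3$.

We have no closed form for $\kappa$. For $d\ge2$, Proposition 1 with $g=1$ gives a consistent estimate of it from the design alone.

For $d=1$ and $\nu\ge2$, we have proved inconsistency only for affine models, and we have not found the limit law. Larger clusters should matter there. Kernels with $\nu\le1$, the Gaussian kernel, estimated kernel parameters and emulation error are not covered.
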